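\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\dE}{\delta_{\mathcal E}}
\newcommand{\dL}{\delta_{\mathcal L}}
\newcommand{\Pd}{\mathcal P_{\mathrm{drift}}}
\newcommand{\Va}{\mathsf V_{\mathrm{aff}}}
\newcommand{\Vc}{\mathsf V_{\mathrm c}}

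\title{\bfseries Output-Feedback Regret under Distributional Drift:\\
Exact Affine Synthesis for Moment Sets\\ and Hardness for Gaussian Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ex-ante distributionally robust regret optimization for
finite-horizon linear-quadratic control with partial observations. The
disturbances are independent, and their moments drift within the two
Gelbrich budgets of Fiechtner and Blanchet. The comparator knows the laws
but has the same sensors as the controller. If all laws with admissible
moments are allowed, the comparator requires a nonlinear filter, yet affine
synthesis is exactly a semidefinite program (SDP). The reason is that nature
can let the comparator decode every disturbance that reaches the sensors.
The SDP controller is within a factor $17$ of optimal among all causal
policies. It is exactly optimal for small budgets whenever nominal LQG
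control costs more than this decoder. If only Gaussian laws are allowed, the
comparator is an LQG controller and the problem becomes hard. For
time-varying plants with scalar inputs, outputs, and disturbances, it is
NP-hard to approximate the minimax regret within any polynomial factor, or
to find an affine policy within a factor $1.003$ of the best one.
Nevertheless, for scalar disturbances and no persistence penalty, a
polynomial-size SDP finds an affine policy within a factor $34$ of the best
one, for every plant, horizon, and pair of budgets. In general this
guarantee grows linearly in the disturbance dimension and in the relative
persistence weight.
\end{abstract}

\section{Introduction}

An LQG controller relies on its noise model twice: to anticipate future
disturbances and to infer the state from measurements. Distributionally
robust optimization (DRO) guards against errors in that model by minimizing
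the largest expected cost over a set of laws. Partial observations are well
understood for this criterion. For independent centered noises in
Wasserstein balls around Gaussian laws, Ta\c{s}kesen et al.\ \cite{taskesen}
show that an LQG controller for suitably chosen covariances is optimal.

Ex-ante distributionally robust regret optimization (DRRO) subtracts, under
each law, the cost of the best causal controller that knows the law.
Although static versions are NP-hard in general \cite{fbstatic}, Fiechtner
and Blanchet found exact semidefinite programs (SDPs) for affine DRRO in
LQR, first for one unknown stage law \cite{fbcommon} and then for stage laws
whose moments drift \cite{fbdrift}. Their subsequent paper \cite{fbjournal}
compares affine and nonlinear policies under a common law. These three
papers assume that the state is observed, and both \cite{fbcommon} and
\cite{fbdrift} name partial observability as a direction for further work.
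The obstacle is the comparator. With state feedback, its cost is linear in
the covariances. With output feedback, its cost includes an optimal
filtering error, which depends on the entire law. For Gaussian laws this
error is concave in the covariances, so nature must maximize a convex
function.

Here we treat output feedback under the drift budgets of \cite{fbdrift},
both for all laws with admissible moments and for Gaussian laws only. In the
first case, we show that the nonlinear filter can be eliminated. The
worst-case regret of an affine policy equals its worst-case regret against
an explicit comparator that is told each disturbance once it affects an
output (Theorem~\ref{thm:rep}). This gives an exact SDP for affine synthesis
and a separation principle (Theorem~\ref{thm:sdp}). The resulting controller
is within a factor $17$ of optimal among all causal policies. If nominal LQG
control costs more than the explicit comparator, it is exactly optimal for
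small budgets (Theorem~\ref{thm:causal}). In that case the minimax regret
does not vanish as the budgets shrink.

This last fact is a reason to restrict nature to Gaussian laws, for which
the comparator is a Kalman filter with LQR gains. We show that the
restriction destroys tractability. Unless $\mathrm P=\mathrm{NP}$, no
polynomial-time algorithm approximates the minimax regret within any
polynomial factor, and none finds an affine policy within $1.003$ of the
best affine policy (Theorem~\ref{thm:hard}). The hard plants are
time-varying and have unbounded state dimension, but their inputs, outputs,
and disturbances are scalar. A good controller can still be computed, even
though its regret cannot be estimated. For scalar disturbances and no
persistence penalty, protecting against mean drift and against one burst of
variance per stage gives a factor $34$ among affine policies.
Theorem~\ref{thm:approx} states the factor for general disturbances and
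weights.

Other regret formulations with partial observations differ in the comparator
or in the uncertainty. Hajar et al.\ \cite{hajar} use a noncausal
comparator, and Gurevich et al.\ \cite{gurevich} consider an unknown
constant drift with known noise statistics. Closest to our Gaussian problem
is the static linear estimation problem of Eldar and Merhav \cite{eldar},
who minimize regret under covariance uncertainty using either a
diagonalization assumption or a first-order approximation.

Several ideas in the proofs have precedents. Estimation errors and partially
observed control costs are known to be discontinuous under weak
perturbations of the laws \cite{wu,yuksel}. Our lower bound exploits this
through random coding. The hardness proof builds on the exact-cover
reduction for sparse linear systems \cite{natarajan}; see \cite{ye} for
related results on sensor selection. The approximation proof combines the
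minimum-distance argument of Yatracos \cite{yatracos} with a matrix-weighted
testing inequality in the spirit of Muckenhoupt's criterion
\cite{muckenhoupt}.

\emph{Notation.} We write $\succeq$ for the semidefinite order,
$\langle A,B\rangle=\tr(A^\top B)$, $\|\cdot\|_F$ for the Frobenius norm,
$\dagger$ for the pseudoinverse, and $\col$ for vertical stacking. Sums over
time run from $0$ to $T-1$ unless stated otherwise. A covariance path
$\bS=(\Sigma_0,\ldots,\Sigma_{T-1})$ is identified with its block-diagonal
matrix.

\section{Problem Formulation}

\subsection{Dynamics and Regret Objective}

The plant is
\begin{equation}\label{eq:plant}
 x_{t+1}=A_tx_t+B_tu_t+\Xi_tw_t,\qquad y_t=C_tx_t+\Theta_tw_t,
 \qquad 0\le t<T,
\end{equation}
with known initial state $x_0$. The vector $w_t\in\R^d$ collects process and
sensor noise, and no rank conditions are imposed. The cost is
\[
 L=\sum_t\bigl(x_t^\top Q_tx_t+2x_t^\top D_tu_t+u_t^\top R_tu_t\bigr)
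   +x_T^\top Q_Tx_T .
\]
A causal policy consists of Borel maps $u_t=\pi_t(y_0,\ldots,y_{t-1})$. Let
$\Pi_{\mathrm c}$ contain those whose controls are square-integrable under
every law in the set $\Pd$ below, and let $\Pi_{\mathrm{aff}}$ contain the
affine ones. For a law $\PP$ of $\mathbf w=\col(w_t)$, put
\[
 J(\pi;\PP)=\E^\pi_\PP[L],\qquad
 J^\star(\PP)=\inf_{\pi\in\Pi_{\mathrm c}}J(\pi;\PP),\qquad
 \mathcal R(\pi;\PP)=J(\pi;\PP)-J^\star(\PP).
\]
Thus the comparator and the controller use the same measurements.

\subsection{Drifting Stage-Law Ambiguity}

We adopt the ambiguity set of \cite{fbdrift}. Fix reference moments
$\hat\mu$ and $\hat\Sigma\succ0$, weights $a_t,b_t>0$ and $\eta\ge0$, and
radii $\dE,\dL>0$. Write $\hat\bmu,\hat\bS$ for the constant reference
paths. For stage means $\mu_t$ and covariances $\Sigma_t$, set
$z=\bmu-\hat\bmu$, $z_{-1}=0$, and $\Sigma_{-1}=\hat\Sigma$. With the squared
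Bures distance $\mathsf B^2(S,U)=\tr(S+U-2(U^{1/2}SU^{1/2})^{1/2})$, define
$Q_E,Q_L\succ0$ and $e,l$ by
\begin{align*}
 z^\top Q_Ez&=\sum_ta_t\|z_t-z_{t-1}\|^2,\qquad
 z^\top Q_Lz=\sum_tb_t\|z_t\|^2+\eta\sum_t\Bigl\|\sum_{s\le t}z_s\Bigr\|^2,\\
 e(\bS)&=\sum_ta_t\mathsf B^2(\Sigma_t,\Sigma_{t-1}),\\
 l(\bS)&=\sum_tb_t\mathsf B^2(\Sigma_t,\hat\Sigma)
   +\eta\sum_t\mathsf B^2\Bigl(\sum_{s\le t}\Sigma_s,(t+1)\hat\Sigma\Bigr).
\end{align*}
The compact moment set $\cW_{\mathrm{drift}}$ consists of the pairs
$(z,\bS)$ with $\bS\succeq0$ and
\begin{equation}\label{eq:budgets}
 z^\top Q_Ez+e(\bS)\le\dE^2,\qquad z^\top Q_Lz+l(\bS)\le\dL^2 .
\end{equation}
These are the \emph{kinetic-energy} budget and the \emph{reach} budget, and
$\eta$ weights the \emph{persistence} penalty. The set $\Pd$ contains all
product laws with moments in $\cW_{\mathrm{drift}}$. Its subset
$\mathcal P_{\mathrm G}$ contains the Gaussian ones, possibly degenerate.
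We study
\[
 \mathfrak R(\pi)=\sup_{\PP\in\Pd}\mathcal R(\pi;\PP),\qquad
 \mathfrak R^{\mathrm G}(\pi)=\sup_{\PP\in\mathcal P_{\mathrm G}}\mathcal R(\pi;\PP).
\]
Their infima over $\Pi_{\mathrm{aff}}$ and $\Pi_{\mathrm c}$ are denoted by
$\Va,\Vc$ and $\Va^{\mathrm G},\Vc^{\mathrm G}$.

We use two known facts. First, for any square $Y$ with $YY^\top=S$
\cite{bhatia},
\begin{equation}\label{eq:bures}
 \mathsf B^2(S,U)
 =\min_X\left\{\tr(S+U-2X):\begin{pmatrix}S&X\\X^\top&U\end{pmatrix}\succeq0\right\}
 =\min_{Y'Y'^\top=U}\|Y-Y'\|_F^2 .
\end{equation}
Hence $\mathsf B^2$ is jointly convex and subadditive. In particular, for
$0<\lambda<1$, replacing $\bS$ by
\[
 \bS^\lambda:=(1-\lambda)\bS+\lambda\hat\bS\succ0
\]
multiplies each Bures term in $e$ and $l$ by at most $1-\lambda$. Second,
for $\mathcal B\succeq0$ and $r_E,r_L\ge0$, the rank bound of \cite{pataki}
gives, as in \cite{fbdrift},
\begin{equation}\label{eq:lift}
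 \max_z\{z^\top\mathcal Bz:z^\top Q_iz\le r_i,\ i=E,L\}
 =\max_{Z\succeq0}\{\langle\mathcal B,Z\rangle:\langle Q_i,Z\rangle\le r_i,\ i=E,L\}.
\end{equation}
If $r_E,r_L>0$, SDP duality identifies this value with the minimum of
$\gamma_Er_E+\gamma_Lr_L$ over $\gamma_E,\gamma_L\ge0$ such that
$\gamma_EQ_E+\gamma_LQ_L\succeq\mathcal B$.

\subsection{Policies}

Let $E_t$ select the $t$th block of $\bmu$. Starting from $S_T=Q_T$ and
$P_T=0$, the LQR recursion is
\begin{align*}
 M_t&=R_t+B_t^\top S_{t+1}B_t,&
 K_t&=-M_t^{-1}(B_t^\top S_{t+1}A_t+D_t^\top),\\
 S_t&=Q_t+A_t^\top S_{t+1}A_t-K_t^\top M_tK_t,&
 H_t&=-M_t^{-1}B_t^\top(S_{t+1}\Xi_tE_t+P_{t+1}),\\
 P_t&=(A_t+B_tK_t)^\top(S_{t+1}\Xi_tE_t+P_{t+1}).
\end{align*}
Throughout, we assume $M_t\succ0$. For independent disturbances and
square-integrable controls that depend only on past disturbances, completion
of squares gives \cite[Sec.~3]{fbdrift}
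\begin{equation}\label{eq:square}
 J(\pi;\PP)=J^{\mathrm{sf}}(\PP)
 +\sum_t\E\|M_t^{1/2}(u_t-K_tx_t-H_t\bmu)\|^2 .
\end{equation}
The optimal state-feedback cost $J^{\mathrm{sf}}$ is quadratic in $\bmu$ and
linear in $\bS$.

Write $\tilde w=\mathbf w-\hat\bmu=z+\varepsilon$, where $\varepsilon$ is
centered. The controller can run the model
$\bar x_{t+1}=A_t\bar x_t+B_tu_t+\Xi_t\hat\mu$ from $\bar x_0=x_0$. There are
matrices $X_t,O_t$, independent of the policy, such that
\[
 x_t-\bar x_t=X_t\tilde w,\qquad
 \col\bigl(y_s-C_s\bar x_s-\Theta_s\hat\mu:\ s<t\bigr)=O_t\tilde w .
\]
For a fixed policy, the outputs and these purified outputs determine each
other recursively \cite{bental}. Causal policies are therefore exactly those
of the form
\[
 u_t=K_t\bar x_t+H_t\hat\bmu+M_t^{-1/2}\psi_t(O_t\tilde w)
\]
with Borel $\psi_t$. Affine policies correspond to $\psi_t(o)=g_t+F_to$. We
describe them by $g=\col(g_t)$ and $\cF=\col(F_tO_t)$, where $\cF$ ranges
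over a linear space $\mathcal S$.

Set $N_t=M_t^{1/2}K_tX_t$, $\Gamma_t=N_t+M_t^{1/2}H_t$, and
$\Gamma=\col(\Gamma_t)$. Then \eqref{eq:square} becomes
\begin{equation}\label{eq:cost}
 J(\pi;\PP)=J^{\mathrm{sf}}(\PP)
 +\sum_t\E\|\psi_t(O_t\tilde w)-N_t\varepsilon-\Gamma_tz\|^2 .
\end{equation}
Bounded $\psi_t$ are admissible and dense in $L^2$, so the infimum is given
by conditional expectation. Hence
\begin{equation}\label{eq:regret}
 \mathcal R(\pi;\PP)=\sum_t\E\bigl\|\psi_t(O_t\tilde w)
 -\E_\PP[N_t\varepsilon\mid O_t\tilde w]-\Gamma_tz\bigr\|^2 .
\end{equation}

\section{SDP Reformulation under Moment Ambiguity}\label{sec:moment}

\subsection{Derivation of Regret}

Call stage $s$ \emph{visible at time $t$} if the $s$th block column $O_{ts}$
of $O_t$ is nonzero. Let $N_t^\circ$ be $N_t$ with the block columns of
invisible stages set to zero, and let $N^\circ=\col(N_t^\circ)$. A comparator
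that is told all visible disturbances has cost
\[
 J^\circ(\PP):=J^{\mathrm{sf}}(\PP)+\sum_t\E\|(N_t-N_t^\circ)\varepsilon\|^2 .
\]
This is a continuous function of the moments. If every $\Theta_t$ is
nonzero, it equals $J^{\mathrm{sf}}$. Since $(N_t-N_t^\circ)\varepsilon$ is
centered and independent of the visible stages, \eqref{eq:cost} gives
\begin{equation}\label{eq:decoded}
 \mathcal R^\circ(\pi;\PP):=J(\pi;\PP)-J^\circ(\PP)
 =\sum_t\E\|\psi_t(O_t\tilde w)-N_t^\circ\varepsilon-\Gamma_tz\|^2 .
\end{equation}
It follows that $J^\star\ge J^\circ$. Equality holds if $\PP$ is
\emph{decodable}, meaning that for each $t$ the visible disturbances are
almost surely a Borel function of $O_t\tilde w$. For example, an integer
signal can be recovered from its sum with a noise supported on
$\sqrt2\,\mathbb Z$.

Call a law in $\Pd$ \emph{regular} if its stage laws have densities and both
inequalities in \eqref{eq:budgets} are strict. The next proof writes every
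regular law as a mixture of nearby decodable laws. Only the comparator knows
which component nature has selected.

\begin{theorem}[Regret Representation]\label{thm:rep}
For every $\pi\in\Pi_{\mathrm c}$,
\begin{equation}\label{eq:sandwich}
 \sup_{\QQ\text{ regular}}\mathcal R^\circ(\pi;\QQ)\le\mathfrak R(\pi)
 \le\sup_{\PP\in\Pd}\mathcal R^\circ(\pi;\PP).
\end{equation}
For an affine policy, both bounds coincide and
\begin{equation}\label{eq:affine}
 \mathfrak R(\pi)=\max_{(z,\bS)\in\cW_{\mathrm{drift}}}
 \|g+(\cF-\Gamma)z\|^2+\|(\cF-N^\circ)\bS^{1/2}\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows from $J^\star\ge J^\circ$. For the lower bound, fix
a regular $\QQ=\bigotimes_s\QQ_s$ and partition $\R^d$ into cubes of diameter
$h$. For every stage $s$ and every cube $I$ with $\QQ_s(I)>0$, independently
draw a point $c_{s,I}$ from $\QQ_s(\cdot\mid I)$. Define the random product
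law
\[
 \PP^c=\bigotimes_s\PP_s^c,\qquad \PP_s^c=\sum_I\QQ_s(I)\,\delta_{c_{s,I}} .
\]

For every draw, $\PP^c_s$ and $\QQ_s$ can be coupled within distance $h$.
The moments of $\PP^c$ thus tend to those of $\QQ$ as $h\to0$, uniformly in
$c$. Consequently $\PP^c\in\Pd$ for small $h$, and
$J^\circ(\PP^c)\to J^\circ(\QQ)$ uniformly.

Almost surely, $\PP^c$ is decodable. Indeed, fix $t$ and two sequences of
cubes $(I_r)$ and $(I'_r)$ that differ at a stage $s$ visible at $t$. Given
all the other points, the vector
$\sum_rO_{tr}(c_{r,I_r}-c_{r,I'_r})$ is a nonconstant affine function of
$c_{s,I_s}$. This point has a density, so the vector is nonzero with
probability one. There are only countably many pairs of sequences, which
proves the claim.

Finally, the average of $\PP^c$ over $c$ is $\QQ$, because the draws are
independent across stages. The cost of $\pi$ is $\QQ$-integrable, so Fubini's
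theorem gives $\E_cJ(\pi;\PP^c)=J(\pi;\QQ)$. Therefore
\[
 \mathfrak R(\pi)\ge\E_c\bigl[J(\pi;\PP^c)-J^\star(\PP^c)\bigr]
 =J(\pi;\QQ)-\E_cJ^\circ(\PP^c),
\]
and letting $h\to0$ proves \eqref{eq:sandwich}.

For an affine policy, \eqref{eq:decoded} equals the objective in
\eqref{eq:affine}. Any feasible $(z,\bS)$ is the limit of the moments
$((1-\lambda)z,\bS^\lambda)$ of regular Gaussian laws as $\lambda\to0$.
Both bounds in \eqref{eq:sandwich} thus equal the stated maximum.
\end{proof}

\begin{remark}[Known Sensor Noise]
A fixed amount of sensor noise does not prevent decoding. Suppose that
$O_t\tilde w$ is observed with an added centered noise $n_{<t}$, independent
of $\mathbf w$, with a known law and finite variance. Then \eqref{eq:affine}
holds with the extra term $\sum_t\E\|F_tn_{<t}\|^2$. The upper bound is
proved as before. For the lower bound, take strictly feasible moments and
small generic perturbations $c_{s,1},\ldots,c_{s,d}$ of the columns of
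$\Sigma_s^{1/2}$. Let $w_s-\mu_s$ equal each $p^{-1/2}c_{s,i}$ with
probability $p$, and zero otherwise. For small $p$, the moments are close to
the prescribed ones, and distinct visible disturbances give values of
$O_t\tilde w$ separated by order $p^{-1/2}$. Nearest-point decoding then
fails with probability $o(p)$ and with squared error $O(1/p)$. Hence
$J^\star-J^\circ\to0$ as $p\to0$.
\end{remark}

\subsection{Controller SDP}

Let $\cW_{\mathrm{lift}}$ be the set of pairs $Z\succeq0$, $\bS\succeq0$ with
\[
 \langle Q_E,Z\rangle+e(\bS)\le\dE^2,\qquad
 \langle Q_L,Z\rangle+l(\bS)\le\dL^2 .
\]
It is compact and convex, and \eqref{eq:bures} represents it by linear
matrix inequalities. Define
\[
 \Phi(\cF;Z,\bS)=\|(\cF-\Gamma)Z^{1/2}\|_F^2+\|(\cF-N^\circ)\bS^{1/2}\|_F^2,
 \qquad \varphi(Z,\bS)=\min_{\cF\in\mathcal S}\Phi(\cF;Z,\bS).
\]
By the \emph{Gaussian model} $(Z,\bS)$ we mean independent
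$z\sim\mathcal N(0,Z)$ and $\varepsilon\sim\mathcal N(0,\bS)$. In that model,
$\varphi$ is the total mean squared error of the conditional expectations of
$\Gamma_tz+N_t^\circ\varepsilon$ given $O_t\tilde w$. It is positively
homogeneous and nondecreasing in the semidefinite order.

\begin{theorem}[Affine Output-Feedback Synthesis]\label{thm:sdp}
The value $\Va$ equals the optimal value of the SDP
\begin{equation}\label{eq:sdp}
 \begin{aligned}
 \max_{Z,\,\bS,\,\{U_t=U_t^\top\}}\quad&\sum_t\tr U_t\\
 \text{s.t.}\quad&(Z,\bS)\in\cW_{\mathrm{lift}},\\
 &\begin{pmatrix}\Gamma_t\\O_t\end{pmatrix}Z
  \begin{pmatrix}\Gamma_t\\O_t\end{pmatrix}^{\!\top}
 +\begin{pmatrix}N_t^\circ\\O_t\end{pmatrix}\bS
  \begin{pmatrix}N_t^\circ\\O_t\end{pmatrix}^{\!\top}
 \succeq\begin{pmatrix}U_t&0\\0&0\end{pmatrix},\quad0\le t<T .
 \end{aligned}
\end{equation}
It has an optimizer with $\bS^\star\succ0$. For any such optimizer, an
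optimal affine policy is
\begin{equation}\label{eq:policy}
 u_t=\E^\star[K_tx_t+H_t\bmu\mid y_0,\ldots,y_{t-1}],
\end{equation}
where $\E^\star$ refers to the Gaussian model $(Z^\star,\bS^\star)$.
\end{theorem}

The controller estimates the state and the mean path jointly and applies the
LQR gains to the estimates. For $y_t=w_t$, the value is that of the
state-feedback SDP in \cite{fbdrift}.

\begin{proof}
Averaging the objective in \eqref{eq:affine} over $z$ and $-z$ shows that
$g=0$ is optimal. Applying \eqref{eq:lift} for each covariance path, and then
the minimax theorem, gives
\[
 \Va=\min_{\cF\in\mathcal S}\max_{\cW_{\mathrm{lift}}}\Phi
    =\max_{\cW_{\mathrm{lift}}}\varphi .
\]
The minimum is attained at some $\cF^\star$, because
$\Phi(\cdot\,;0,\hat\bS)$ is coercive. The left side of the last constraint
in \eqref{eq:sdp} is the joint covariance of the target and the observations
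in the Gaussian model. Its Schur complement is the conditional covariance,
so \eqref{eq:sdp} maximizes $\varphi$.

If $\Va=0$, then $(0,\hat\bS)$ is an optimizer. Suppose $\Va>0$, and let
$(Z^\star,\bS^\star)$ be any optimizer. It forms a saddle point with
$\cF^\star$. Write
$\Phi(\cF^\star;Z,\bS)=\langle\mathcal B,Z\rangle+\sum_s\langle\mathcal A_s,\Sigma_s\rangle$.
Since $(0,\hat\bS)$ satisfies both budgets strictly, there are
$\gamma_E,\gamma_L\ge0$ such that $(Z^\star,\bS^\star)$ maximizes
\begin{equation}\label{eq:lagr}
 \langle\mathcal B-\gamma_EQ_E-\gamma_LQ_L,Z\rangle
 +\sum_s\langle\mathcal A_s,\Sigma_s\rangle-\gamma_Ee(\bS)-\gamma_Ll(\bS)
\end{equation}
over $Z,\bS\succeq0$. The multipliers cannot both vanish, since $\Va>0$
would then make \eqref{eq:lagr} unbounded.

Suppose that $S=\Sigma_s^\star$ is the first singular covariance. Let $U$ be
$\Sigma_{s-1}^\star$ or $\hat\Sigma$, and choose $c>0$ with
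$\hat\Sigma\succeq cU^{-1}$. The function
$f(S,U)=\tr(U^{1/2}SU^{1/2})^{1/2}$ is symmetric, positively homogeneous,
and monotone in each argument. Thus
\[
 f(S^\lambda,U^\lambda)\ge(1-\lambda)f(S+c\lambda U^{-1},U)
 \ge(1-\lambda)\bigl(f(S,U)+\sqrt{c\lambda}\bigr).
\]
Passing from $\bS^\star$ to $(\bS^\star)^\lambda$ therefore lowers both $e$
and $l$ by at least a positive multiple of $\sqrt\lambda$ for small
$\lambda$. It changes the linear term by $O(\lambda)$, contradicting
maximality in \eqref{eq:lagr}. Hence $\bS^\star\succ0$.

For $\bS^\star\succ0$, the function $\Phi(\cdot\,;Z^\star,\bS^\star)$ is
strictly convex. Its unique minimizer is therefore $\cF^\star$, and it
corresponds to
$\psi_t=\E^\star[\Gamma_tz+N_t^\circ\varepsilon\mid O_t\tilde w]$. We may
replace $N_t^\circ$ by $N_t$, because the invisible $\varepsilon_s$ are
independent of $O_t\tilde w$. This is \eqref{eq:policy}.
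\end{proof}

\subsection{Comparison with All Causal Policies}

Let $\varphi_0=\varphi(0,\hat\bS)$. This is the nominal LQG cost minus the
nominal value of $J^\circ$.

\begin{theorem}[Optimality among Causal Policies]\label{thm:causal}
Let $(Z^\star,\bS^\star)$ be an optimizer of \eqref{eq:sdp} with
$\bS^\star\succ0$.
\begin{enumerate}
\item[(a)] In every instance, $\Vc\le\Va\le17\,\Vc$.
\item[(b)] If $Z^\star=0$, then $\Vc=\Va$, so \eqref{eq:policy} is optimal in
$\Pi_{\mathrm c}$.
\item[(c)] Fix all data except the radii, and assume $\varphi_0>0$. Then
$Z^\star=0$ whenever $\min\{\dE,\dL\}$ is sufficiently small, and
$\Vc\to\varphi_0$ as this minimum tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\pi\in\Pi_{\mathrm c}$ and $0<\lambda<1$, and put
$\bS'=(\bS^\star)^\lambda$. The Gaussian law with moments $(0,\bS')$ is
regular. By \eqref{eq:sandwich},
$\mathfrak R(\pi)\ge\varphi(0,\bS')\ge(1-\lambda)\varphi(0,\bS^\star)$.
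Letting $\lambda\to0$ proves (b).

For (a), we may assume $Z^\star\ne0$. Take $c=1/(2\sqrt{18})$ and the
Gaussian model $(c(1-\lambda)Z^\star,\bS')$. Let $\mathcal K$ be the event
that $z^\top Q_iz\le(1-\lambda)\langle Q_i,Z^\star\rangle$ for $i=E,L$. A
nonnegative quadratic form $X$ in a centered Gaussian vector satisfies
$\E X^2\le3(\E X)^2$. Markov's inequality thus gives
$\Pr(\mathcal K^c)\le6c^2$. On $\mathcal K$, the law of $\mathbf w$ given
$z$ is regular. Hence
\[
 \mathfrak R(\pi)\ge\sum_t\E\bigl[1_{\mathcal K}
 \|\psi_t(O_t\tilde w)-N_t^\circ\varepsilon-\Gamma_tz\|^2\bigr].
\]
Let $X$ be one coordinate of the $t$th error. Given $O_t\tilde w$, it is
Gaussian with a deterministic variance $\sigma^2$. Thus $|X|$ stochastically
dominates $\sigma|\zeta|$ for a standard normal $\zeta$, and on an enlarged
space we may assume $|X|\ge\sigma|\zeta|$. By Cauchy--Schwarz,
\[
 \E[1_{\mathcal K}X^2]\ge\sigma^2\bigl(1-\sqrt{3\Pr(\mathcal K^c)}\bigr)
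 \ge\sigma^2/2 .
\]
These variances sum to
$\varphi(c(1-\lambda)Z^\star,\bS')\ge c(1-\lambda)\Va$. Since $2/c<17$, this
proves (a).

For (c), let $\min\{\dE,\dL\}\to0$. Then $\cW_{\mathrm{lift}}$ shrinks to
$(0,\hat\bS)$, so $\Va\to\varphi_0$. The matrices $\cF^\star$ and
$\mathcal B$ stay bounded, because $\Phi(\cF^\star;0,\hat\bS)\le\Va$.
Stationarity in \eqref{eq:lagr} gives
\[
 \mathcal A_s=\gamma_E\nabla_{\Sigma_s}e(\bS^\star)
             +\gamma_L\nabla_{\Sigma_s}l(\bS^\star).
\]
The gradients tend to zero, since $e$ and $l$ are smooth near their minimizer
$\hat\bS$. However,
$\sum_s\langle\mathcal A_s,\hat\Sigma\rangle\ge\varphi_0>0$. Hence
$\gamma_E+\gamma_L\to\infty$. Eventually
$\gamma_EQ_E+\gamma_LQ_L\succ\mathcal B$, and \eqref{eq:lagr} forces
$Z^\star=0$. Part (b) completes the proof.
\end{proof}

\begin{remark}[Wasserstein Budgets]
Suppose the reference law is Gaussian and the budgets use $2$-Wasserstein
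distances between the stage laws and between the laws of their partial sums.
The resulting set lies between $\mathcal P_{\mathrm G}$ and $\Pd$
\cite{gelbrich}. It also contains the laws $\PP^c$ built from a regular
Gaussian law, for small $h$. Our lower bounds for affine and causal values
use only such laws. Thus \eqref{eq:affine} and
Theorems~\ref{thm:sdp}--\ref{thm:causal} hold for this set as well.
\end{remark}

\section{Gaussian Stage Laws}\label{sec:gauss}

Under a Gaussian law, the conditional expectation in \eqref{eq:regret} is
linear. The regret of an affine policy is
\begin{equation}\label{eq:gauss}
 \|g+(\cF-\Gamma)z\|^2+\mathsf r(\cF;\bS),\qquad
 \mathsf r(\cF;\bS):=\|(\cF-\Lambda(\bS))\bS^{1/2}\|_F^2,
\end{equation}
where $\Lambda(\bS)=\col\bigl(N_t\bS O_t^\top(O_t\bS O_t^\top)^\dagger O_t\bigr)$
is the Kalman filter in stacked form. The term $\mathsf r$ measures the cost
of using a mistuned filter.

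\subsection{Hardness}

\begin{theorem}[Hardness against the LQG Comparator]\label{thm:hard}
Consider time-varying plants with scalar $u_t,y_t,w_t$, nonnegative costs,
$\hat\mu=0$, $\hat\Sigma=1$, and $\eta=0$. The state dimension, the horizon,
and the rational matrices, weights, and squared radii form an input of
length $\ell$.
\begin{enumerate}
\item[(a)] For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate
either $\Va^{\mathrm G}$ or $\Vc^{\mathrm G}$ within a factor
$2^{\ell^{1-\epsilon}}$.
\item[(b)] It is NP-hard to find an affine policy with
$\mathfrak R^{\mathrm G}(\pi)\le1.003\,\Va^{\mathrm G}$.
\end{enumerate}
\end{theorem}

In the reduction, large noises mask a useful signal. Nature creates regret by
switching off enough masks for the comparator to read the signal, and finding
an affordable set of masks is an exact-cover problem.

\begin{proof}
Given $q\ge k\ge2$ triples that together cover a set of $3k$ elements, it is
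NP-complete to decide whether $k$ of them cover it \cite{garey}. Call these
the yes-instances. Let $\mathsf A\in\{0,1\}^{3k\times q}$ be the incidence
matrix. Fix an integer $\omega\ge q^3$ and a switch $\iota\in\{0,1\}$.

\emph{The instance.} Take $A_t=I$, $B_t=0$, $\Theta_t=0$, and $x_0=0$. Choose
$\Xi_t$ so that the state stores $w_0,\ldots,w_{q+5}$ and ignores later
disturbances. Put
\[
 \xi_\pm=(w_0-w_1)\pm(w_2-w_3),
\]
and call $w_6,\ldots,w_{q+5}$ the \emph{masks}. The outputs vanish while these
disturbances are stored. They then reveal, one per stage, $w_4$ and the
numbers
\[
 \lambda_0\xi_++\omega\sum_{j=1}^q\lambda_jw_{5+j},
\]
where $(\lambda_0,\lambda)$ runs through a rational basis of
$\{\mathsf A\lambda=\lambda_0\mathbf 1\}$. Two further stages follow, with
zero outputs and costs $(u_{T-2}-\xi_-)^2$ and $(u_{T-1}-\iota w_5)^2$. Every
other stage costs $u_t^2$, and $Q_T=0$. Set
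\[
 \dL^2=k+\tfrac12,\qquad\dE^2=4\dL^2,\qquad
 a_1=a_3=a_5=\omega^2,\qquad b_4=b_5=\dL^2/2,
\]
and let all other $a_t,b_t$ equal one.

Write $\sigma_t=\Sigma_t^{1/2}$, so that
$\mathsf B(\Sigma_s,\Sigma_t)=|\sigma_s-\sigma_t|$. Call a moment path
\emph{paired} if it is constant on each of $\{0,1\}$, $\{2,3\}$, and
$\{4,5\}$. The kinetic energy of a paired path is at most four times its
reach, so the reach budget alone makes it feasible. On any feasible path,
means and standard deviations differ by $O(\sqrt k/\omega)$ within each pair.
If $\vartheta\le1$ is the fraction of the reach budget spent on stages $4$
and $5$, then
\begin{equation}\label{eq:pairs}
 (\E\xi_-)^2=O(k/\omega^2),\qquad
 \mu_t^2+(\sigma_t-1)^2\le\vartheta+O(\sqrt k/\omega)\quad(t=4,5).
\end{equation}

\emph{What the comparator can learn.} Let $\beta(\PP)$ be the variance of the
conditional mean of $\xi_-$ given all outputs. Gaussian regression gives
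\begin{equation}\label{eq:beta}
 \beta(\PP)=\sup_{\mathsf A\lambda=\mathbf 1}
 \frac{\Cov(\xi_+,\xi_-)^2}
      {\Var\xi_++\omega^2\sum_j\lambda_j^2\sigma_{5+j}^2},
\end{equation}
where an empty supremum and $0/0$ are read as zero. The numerator is
$O(k^2)$ by the reach budget. If $\mathsf A\lambda=\mathbf 1$, the triples
with $|\lambda_j|\ge1/q$ form a cover. Suppose every cover has at least $m$
triples and the masks use at most $m-\frac12$ units of reach. Any $m$ of their
standard deviations then have Euclidean norm at least
$\sqrt m-\sqrt{m-1/2}\ge1/(4\sqrt m)$. The denominator in \eqref{eq:beta} is
at least $\omega^2/(16mq^2)$, and so
\begin{equation}\label{eq:small}
 \beta(\PP)=O(q^5/\omega^2).
\end{equation}
In a no-instance, this holds for every feasible law, with $m=k+1$. In a
yes-instance, it holds with $m=k$ unless the masks use more than
$k-\frac12$ units. In that remaining case, $\vartheta\le1/k$ and
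$\beta(\PP)\le\Var\xi_-\le(2+1)^2=9$.

Let $\beta^\star=\sup_{\mathcal P_{\mathrm G}}\beta$. In a yes-instance, set
the variances of the $k$ masks in an exact cover to zero. Take
$\sigma_0=\sigma_1=4/3$ and $\sigma_2=\sigma_3=2/3$, and keep all other
moments nominal. This path is paired and has reach $k+4/9$. By
\eqref{eq:beta}, $\beta^\star\ge(8/3)^2/(40/9)=8/5$.

\emph{A lower bound for every policy.} Given $\PP\in\mathcal P_{\mathrm G}$,
form $\PP_+$ as follows. Set all means to zero, keep the mask variances,
average the variances within $\{0,1\}$ and within $\{2,3\}$, and reset all
other variances to one. Form $\PP_-$ by also exchanging the first two pairs.
Both paths are paired, and both are feasible by convexity of
$(\sqrt x-1)^2$. The outputs have the same law under $\PP_+$ and $\PP_-$. The
two conditional means of $\xi_-$ are opposite and have variance $\beta(\PP)$.
Averaging \eqref{eq:regret} over these two laws gives
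\begin{equation}\label{eq:twopoint}
 \mathfrak R^{\mathrm G}(\pi)\ge\beta^\star\quad(\pi\in\Pi_{\mathrm c}),\qquad
 \mathfrak R^{\mathrm G}(\pi)\ge\beta^\star+f^2\quad(\pi\in\Pi_{\mathrm{aff}}),
\end{equation}
where $f$ is the coefficient of the output $w_4$ in $u_{T-1}$.

\emph{Part (a).} Take $\iota=0$. The zero policy has regret
$\beta(\PP)+(\E\xi_-)^2$. Both minimax values are therefore
$O(q^5/\omega^2)$ in a no-instance and at least $8/5$ in a yes-instance.
Choose $\omega=2^{q^j}$ for a fixed integer $j$. For large $q$, the ratio
exceeds $\omega$, while $\ell\le q^{j+j_0}$ for an absolute constant $j_0$.
Taking $j$ large proves (a).

\emph{Part (b).} Take $\iota=1$ and $\omega=q^3$. Instances with bounded $k$
can be solved by enumeration, so let $o(1)$ refer to $k\to\infty$. Suppose
$\pi$ is affine and within a factor $1.003$ of $\Va^{\mathrm G}$.

In a no-instance, consider $u_{T-1}=w_4/3$ with all other controls zero. By
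\eqref{eq:pairs} and \eqref{eq:small}, its worst-case regret is at most
\[
 \max_{\mu^2+(\sigma-1)^2\le1}\frac{4\mu^2+\sigma^2}{9}+o(1)
 =\frac{16}{27}+o(1).
\]
The two feasible laws with $\mu_4=\mu_5=\pm1$ and all other moments nominal
give $\mathfrak R^{\mathrm G}(\pi)\ge(1-f)^2+f^2$. This is at least $17/25$
if $f\le1/5$. Hence $f>1/5$ for large $k$.

In a yes-instance, the zero policy has regret
$\beta(\PP)+(\E\xi_-)^2+\mu_5^2$. By the two cases after \eqref{eq:small},
this is at most $\max\{1,\beta^\star\}+o(1)=\beta^\star+o(1)$, and
$\beta^\star\le9$ for large $k$. Now \eqref{eq:twopoint} gives
$f^2\le0.027+o(1)<1/25$. Comparing $f$ with $1/5$ therefore decides the
instance.
\end{proof}

\subsection{A Constant-Factor Controller}

We now identify a short list of covariance paths that suffices for synthesis.
For a path $\zeta$ of scalars, vectors, or matrices with $\zeta_{-1}=0$, put
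\[
 \mathsf q(\zeta)=\sum_s\left[\frac{a_s}{\dE^2}\|\zeta_s-\zeta_{s-1}\|_F^2
 +\frac{b_s+\eta(T-s)}{\dL^2}\|\zeta_s\|_F^2\right].
\]
On scalar paths, $\mathsf q$ has a positive definite tridiagonal matrix. Let
$\cG$ be its inverse. For a stage $r$ and a unit vector $v\in\R^d$, define the
\emph{burst}
\begin{equation}\label{eq:burst}
 \Sigma_s^{r,v}=\hat\Sigma+\frac{\cG_{sr}^2}{\cG_{rr}}\,vv^\top,
 \qquad0\le s<T .
\end{equation}
The following lemma shows that these profiles control every path of finite
energy.

\begin{lemma}[Testing on Bursts]\label{lem:test}
Suppose $\Omega_s\succeq0$ and
$\sum_s(\cG_{sr}^2/\cG_{rr})\Omega_s\preceq\kappa I_d$ for every $r$. Then
every path $\zeta$ in $\R^d$ satisfies
\[
 \sum_s\zeta_s^\top\Omega_s\zeta_s\le(1+\sqrt2)\,\kappa\,\mathsf q(\zeta).
\]
\end{lemma}

\begin{proof}
The inverse of a positive definite tridiagonal matrix with negative entries
next to the diagonal is entrywise positive and satisfies
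$\cG_{rt}\cG_{ss}=\cG_{rs}\cG_{st}$ for $r\le s\le t$ \cite{gantmacher}.
Hence there are $\tau_0<\cdots<\tau_{T-1}$ with
$\cG_{st}=\sqrt{\cG_{ss}\cG_{tt}}\,e^{-|\tau_s-\tau_t|}$. Write
$\zeta_s=\sum_r\cG_{sr}c_r$ and define, for $\tau\in\R$,
\[
 f(\tau)=\sum_r\sqrt{\cG_{rr}}\,e^{-|\tau-\tau_r|}c_r,\qquad
 \Psi(\tau)=\sum_s\cG_{ss}\,e^{-2|\tau-\tau_s|}\Omega_s .
\]
Then $\zeta_s=\sqrt{\cG_{ss}}\,f(\tau_s)$. Since
$(1-\partial_\tau^2)e^{-|\tau|}=2\delta_0$, we also have
\[
 \frac12\int_\R(\|f\|^2+\|f'\|^2)=\sum_{r,s}\cG_{rs}c_r^\top c_s=\mathsf q(\zeta).
\]
The hypothesis says that $\Psi(\tau_r)\preceq\kappa I_d$. For every $v$, the
function $v^\top\Psi v$ is convex between consecutive nodes and decays outside
$[\tau_0,\tau_{T-1}]$. Thus $\Psi\preceq\kappa I_d$ on all of $\R$.

Let $h=f^\top\Omega_sf$. Integrating the derivative of
$e^{-2|\tau-\tau_s|}h(\tau)$ on each side of $\tau_s$ and averaging gives
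\begin{align*}
 h(\tau_s)&\le\int_\R e^{-2|\tau-\tau_s|}\bigl(h+|f^\top\Omega_sf'|\bigr)\,d\tau\\
 &\le\frac{1+\sqrt2}{2}\int_\R e^{-2|\tau-\tau_s|}
 \bigl(f^\top\Omega_sf+f'^\top\Omega_sf'\bigr)\,d\tau .
\end{align*}
The second step uses Cauchy--Schwarz and
$x^2+xy\le\frac{1+\sqrt2}{2}(x^2+y^2)$. Multiplying by $\cG_{ss}$, summing
over $s$, and using $\Psi\preceq\kappa I_d$ proves the lemma.
\end{proof}

Fix a finite set $\mathcal V$ of unit vectors and a number $\nu\ge1$ such
that $\lambda_{\max}(\Omega)\le\nu\max_{v\in\mathcal V}v^\top\Omega v$ for all
$\Omega\succeq0$. The coordinate basis gives $\nu=d$. A $\frac23$-net of the
unit sphere, which can be chosen with at most $4^d$ points, gives $\nu=2$,
because one of its points has inner product at least $7/9$ with a top
eigenvector. Define the \emph{relative persistence weight}
$\chi=\max_s\eta(T-s)/b_s$.

\begin{theorem}[Approximate Affine Synthesis]\label{thm:approx}
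Let $\hat\cF$ be optimal in the SDP-representable program
\begin{equation}\label{eq:scenario}
 \begin{aligned}
 \min_{\cF\in\mathcal S,\ \gamma_E,\gamma_L\ge0,\ \rho}\quad&\rho\\
 \text{s.t.}\quad
 &\mathsf r(\cF;\bS^{r,v})\le\rho,\qquad0\le r<T,\ v\in\mathcal V,\\
 &\mathsf r(\cF;\hat\bS)+\gamma_E\dE^2+\gamma_L\dL^2\le\rho,\\
 &\begin{pmatrix}\gamma_EQ_E+\gamma_LQ_L&(\cF-\Gamma)^\top\\
                 \cF-\Gamma&I\end{pmatrix}\succeq0 .
 \end{aligned}
\end{equation}
The affine policy $\hat\pi$ with $g=0$ and $\cF=\hat\cF$ satisfies
\begin{equation}\label{eq:factor}
 \mathfrak R^{\mathrm G}(\hat\pi)\le
 \Bigl(1+2\sqrt{1+(1+\sqrt2)\,\nu\,(2+\chi)}\Bigr)^{2}\,\Va^{\mathrm G}.
\end{equation}
\end{theorem}

For $d=1$ and $\eta=0$, the program has $T$ bursts and the factor is
$17+12\sqrt2<34$. With the weights of the liquidation experiment in
\cite{fbdrift}, $\chi<0.15$ and the factor is below $36$. For general $d$,
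using $dT$ bursts gives $O(d(1+\chi))$. If $\eta=0$, using $4^dT$ bursts
gives a factor below $57$.

\begin{proof}
We first check that the bursts are feasible. The path
$\phi_s=\cG_{sr}/\sqrt{\cG_{rr}}$ has $\mathsf q(\phi)=1$. By subadditivity of
$\mathsf B^2$,
\[
 e(\bS^{r,v})\le\sum_sa_s(\phi_s-\phi_{s-1})^2\le\dE^2,\qquad
 l(\bS^{r,v})\le\sum_s\bigl(b_s+\eta(T-s)\bigr)\phi_s^2\le\dL^2 .
\]
Call a Gaussian law a \emph{test law} if its moments are $(0,\bS^{r,v})$ with
$v\in\mathcal V$, or a feasible pair $(z,\hat\bS)$. By \eqref{eq:gauss} and
the dual of \eqref{eq:lift}, program \eqref{eq:scenario} minimizes the
worst-case regret over test laws among affine policies with $g=0$. The
minimum is attained because $\mathsf r(\cdot\,;\hat\bS)$ is coercive.

Let $\pi$ be any affine policy with $g=0$, and put
$V=\mathfrak R^{\mathrm G}(\pi)$. By symmetry in $z$, the infimum of such $V$
is $\Va^{\mathrm G}$. Let $W=\hat\cF-\cF$ have block columns $W_s$. For a law
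with moments $(z,\bS)$, define
\[
 \|W\|_\PP^2=\E_\PP\|W\tilde w\|^2=\|Wz\|^2+\sum_s\|W_s\Sigma_s^{1/2}\|_F^2 .
\]
By \eqref{eq:regret}, the square root of regret is an $L^2(\PP)$ distance to
the comparator. The triangle inequality gives
\begin{equation}\label{eq:triangle}
 \sqrt{\mathcal R(\hat\pi;\PP)}-\sqrt{\mathcal R(\pi;\PP)}\le\|W\|_\PP
 \le\sqrt{\mathcal R(\hat\pi;\PP)}+\sqrt{\mathcal R(\pi;\PP)} .
\end{equation}
Both policies have regret at most $V$ on test laws, so $\|W\|_\PP^2\le4V$
there. Put $n_0=\|W\hat\bS^{1/2}\|_F$ and $n_1=(4V-n_0^2)^{1/2}$. The two
kinds of test laws give, for all $z$ and $r$,
\begin{equation}\label{eq:tests}
 \|Wz\|^2\le n_1^2\left(\frac{z^\top Q_Ez}{\dE^2}+\frac{z^\top Q_Lz}{\dL^2}\right),
 \qquad
 \sum_s\frac{\cG_{sr}^2}{\cG_{rr}}W_s^\top W_s\preceq\nu n_1^2I_d .
\end{equation}

Now take any $\PP\in\mathcal P_{\mathrm G}$, with moments $(z,\bS)$. Starting
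from $Y_{-1}=\hat\Sigma^{1/2}$, use \eqref{eq:bures} to choose $Y_s$ with
$Y_sY_s^\top=\Sigma_s$ and
$\|Y_s-Y_{s-1}\|_F=\mathsf B(\Sigma_s,\Sigma_{s-1})$. Let $\bar Y_s$ be the
Frobenius projection of $Y_s$ onto the closed convex set
$\{Y:YY^\top\preceq\hat\Sigma\}$, and put $\Delta_s=Y_s-\bar Y_s$. The
identity minus a convex projection is nonexpansive, and the set contains
every square factor of $\hat\Sigma$. Hence $\Delta_{-1}=0$ and
\[
 \|\Delta_s-\Delta_{s-1}\|_F\le\mathsf B(\Sigma_s,\Sigma_{s-1}),\qquad
 \|\Delta_s\|_F\le\mathsf B(\Sigma_s,\hat\Sigma).
\]
It follows that $\mathsf q(\Delta)\le e(\bS)/\dE^2+(1+\chi)l(\bS)/\dL^2$.
Apply Lemma~\ref{lem:test} to each column of $\Delta$, with
$\Omega_s=W_s^\top W_s$. Together with \eqref{eq:tests} and
\eqref{eq:budgets}, this gives
\[
 \|Wz\|^2+\sum_s\|W_s\Delta_s\|_F^2\le c\,n_1^2,\qquad
 c:=(1+\sqrt2)\,\nu\,(2+\chi).
\]
Also $\sum_s\|W_s\bar Y_s\|_F^2\le n_0^2$. Therefore
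$\|W\|_\PP\le n_0+\sqrt c\,n_1\le2\sqrt{(1+c)V}$. The first inequality in
\eqref{eq:triangle} yields
$\mathcal R(\hat\pi;\PP)\le(1+2\sqrt{1+c})^2V$. Taking the supremum over
$\PP$ and the infimum over $\pi$ proves \eqref{eq:factor}.
\end{proof}

\begin{remark}[Synthesis and Certification]
Theorems~\ref{thm:hard} and~\ref{thm:approx} are consistent because the value
of \eqref{eq:scenario} is only a lower bound on $\Va^{\mathrm G}$, and it may
be much smaller. The proof shows that a law on which $\hat\pi$ has large
regret forces every affine policy to have comparably large regret on some
admissible law. It does not need to find such a law.
\end{remark}

\section{Conclusion}

With partial observations, the complexity of ex-ante DRRO under drift depends
on the laws available to nature. Moment ambiguity permits exact affine
synthesis by an SDP, with guarantees against all causal policies. Gaussian
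ambiguity makes the minimax value inapproximable unless
$\mathrm P=\mathrm{NP}$. It still permits constant-factor affine synthesis
when the disturbance dimension and the relative persistence weight are
bounded. We have not optimized the constants. For Gaussian laws, we leave
open whether a polynomial-time guarantee can be independent of these two
parameters, and how much nonlinear policies gain by learning the covariances.

\end{document}
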